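\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cf}{\chi_f}
\newcommand{\LNC}{\Lambda_{\mathrm{NC}}}
\newcommand{\LMIX}{\textsc{LMIX}}

\begin{document}
\title{A Fractional Chromatic Bound for Randomized\\ Real-Time Scheduling Over Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-hop packets with hard deadlines in a wireless network with an interference graph and unreliable links. Arrivals, deadlines and success probabilities are driven by an unknown finite irreducible Markov chain, and the current success probabilities are observed. For general graphs, Tsanikidis and Ghaderi obtained the efficiency ratio $|\mathcal I|/(2|\mathcal I|-1)$, where $|\mathcal I|$ is the number of maximal independent sets. This is exponentially close to $1/2$ even on a path. We replace $|\mathcal I|$ by the fractional chromatic number $\cf$. A memoryless policy whose choice of links ignores deadlines achieves at least $\cf/(2\cf-1)$, even against a scheduler that foresees the chain. This gives $2/3$ on every bipartite graph and $4/7$ on every planar graph. With a $\psi$-approximate Max-Weight routine, we come arbitrarily close to $\psi/(1+\psi-\psi/\cf)$, using a number of calls per slot that is independent of the network size. Another variant gives every link of degree $d$ the fraction $(d+1)/(2d+1)$ of its benchmark rate. Finally, for every graph we determine exactly which per-link fractions can be guaranteed on all of its blow-ups. On that family, $\cf/(2\cf-1)$ is the optimal efficiency ratio of deadline-oblivious policies, and the optimal fraction of the non-causal rate region for arbitrary causal policies.
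\end{abstract}

\section{Introduction}
When packets can wait indefinitely, Max-Weight Scheduling (MWS) achieves the throughput region of a wireless network~\cite{te}. Control and sensing applications instead discard late packets. The achievable rates then depend on the timing of arrivals and of good channel states, and a schedule that is best for the current slot may waste the last chance of another link.

Much of the literature handles this difficulty by synchronizing arrivals and deadlines to frames~\cite{hbk,js}. More general traffic with known statistics can be treated as a Markov decision process, whose state space is exponential in the number of flows~\cite{deng}. Simpler policies are evaluated by their \emph{efficiency ratio}, the fraction of the real-time rate region that they support. For i.i.d.\ traffic without fading, Largest-Deficit-First has ratio at least $1/(\beta+1)$, where $\beta$ is the interference degree~\cite{kang}.

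The closest work is that of Tsanikidis and Ghaderi~\cite{tg20,tg21}. For unknown Markov traffic and fading, \cite{tg21} shows that a $\psi$-approximation of MWS has efficiency ratio at least $\psi/(1+\psi)$. It also shows that a randomized policy, FAMIX-MS, has ratio at least
\begin{equation}\label{eq:old}
\frac{|\mathcal I|}{2|\mathcal I|-1},
\end{equation}
where $\mathcal I$ is the family of maximal independent sets. To our knowledge, these remain the best published guarantees for general graphs in this model. More is known for collocated networks, where all links conflict~\cite{tg20,tg21}. Their finite-horizon, one-packet-per-link version is online matching with stochastic rewards. With vertex weights, the ratio $1-1/e$ is attainable there for decomposable probabilities~\cite{gu}, and Udwani recently obtained $0.531$ for arbitrary probabilities~\cite{udwani}. Those results concern one transmission per slot.

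The advantage of \eqref{eq:old} over $1/2$ disappears quickly as a network grows. For example, $m$ disjoint pairs of conflicting links have $|\mathcal I|=2^m$, although treating each pair separately gives $2/3$. If the pairs are joined into a path, they can no longer be treated separately, and $|\mathcal I|$ is still exponential. Does randomization keep a constant advantage in such networks? We show that it does, and that the relevant parameter is the fractional chromatic number $\cf$. The main idea is to balance the service probabilities of individual links, which accounts for the overlap between schedules.

\subsection{Contributions}
All results are for the model of~\cite{tg21}, recalled in Section~\ref{sec:model}. Our policies are memoryless and \emph{deadline-oblivious}: deadlines are used only to order packets within a link.
\begin{itemize}
\item \textbf{Randomized Scheduling in General Graphs.} A policy defined by a concave quadratic program has efficiency ratio at least $\cf/(2\cf-1)$ (Theorem~\ref{thm:main}). Since $\cf\le\min\{|\mathcal I|,\Delta+1\}$ in a graph of maximum degree $\Delta$, this is never below \eqref{eq:old}, and it exceeds $1/2$ by at least $1/(4\Delta+2)$ at every network size.

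\item \textbf{Low-Complexity Variants.} With $O(\eta^{-2}\log(2/\psi))$ calls per slot to a $\psi$-approximation of MWS, we obtain $\psi/(1+\psi-\psi/\cf+2\eta)$ (Theorem~\ref{thm:oracle}). On bipartite graphs, one MWS call with randomly scaled weights gives $2/3$.

\item \textbf{Per-Link Guarantees.} We give an explicit region of fractions that can be guaranteed to the links simultaneously (Theorems~\ref{thm:link} and~\ref{thm:region}). In any graph, it allows the fraction $(d+1)/(2d+1)$ for each link of degree $d$, however dense the rest of the graph is.

\item \textbf{Matching Converse.} A \emph{blow-up} of a graph replaces each link by several copies that do not conflict with one another. Every vector outside our region fails on some blow-up (Theorem~\ref{thm:converse}). It fails for all deadline-oblivious policies relative to the causal rate region, and for all causal policies relative to the non-causal region.
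\end{itemize}

Several ingredients come from earlier work. The reduction of stability to a gain comparison over frames, and the per-slot expression in our comparison, are from~\cite{tg20,tg21}; we give independent proofs that work link by link. The form $n/(2n-1)$ appears in randomized greedy allocation to $n$ submodular bidders~\cite{ds}. Concave programs are used to hedge batched matching decisions in~\cite{fn}. Our converse removes future opportunities at random, as do the hard instances in~\cite{kvv,kpv}.

\subsection{Notations}
Vector inequalities and the product $x\circ y$ are coordinatewise. We write $\langle x,y\rangle$ for the inner product and $\|x\|=\sum_l|x_l|$. The all-ones vector is $\one$, the incidence vector of a set $M$ is $\one_M$, and the indicator of an event $E$ is $\one(E)$.

\section{Model and Definitions}\label{sec:model}
\textit{Network and Interference Model.} The $K$ links are the vertices of a graph $G$. In each slot $t=1,2,\dots$, the transmitting links must form an independent set, and each attempts one packet. A link without neighbors can always transmit, so we assume there is none.

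Let $P=P(G)$ be the convex hull of the incidence vectors of independent sets. Its points are the vectors of inclusion probabilities, or \emph{marginals}, of random independent sets. It is down-closed: $0\le x\le y\in P$ implies $x\in P$. The fractional chromatic number is
\[
\cf=\min\{c>0:\one/c\in P\}.
\]
It is at least $2$. It is at most the size of any cover of the links by independent sets, and hence at most both the chromatic number and $|\mathcal I|$.

\textit{Traffic and Fading Process.} An irreducible, possibly periodic, finite Markov chain $z(t)$ determines the arrivals in slot $t$, their deadlines, and the success probabilities $q_l(t)$. These quantities are revealed at the start of the slot. The state may also have a hidden component, although it has none in our converse. Let $h$ be the largest expected time for the chain to reach one state from another.

Link $l$ receives $a_l(t)\le A$ packets, where $A\ge1$, and the stationary mean of $a_l(t)$ is $\bar a_l$. A packet arriving in slot $t$ with deadline $d\le d_{\max}$ can be delivered only in slots $t,\dots,t+d-1$. An attempt on link $l$ succeeds when its channel $C_l(t)\in\{0,1\}$ equals $1$. Given the trajectory of $z$, the vectors $C(t)$ are independent over time, the law of $C(t)$ depends only on $z(t)$, and $C_l(t)$ has mean $q_l(t)$. Any correlation between links within a slot is allowed. Outcomes are learned after the slot. We let $I_l(t)$ indicate a delivery on link $l$.

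\textit{Delivery Requirement and Deficit.} Link $l$ requests a fraction $p_l$ of its packets, that is, the rate $\lambda_l=p_l\bar a_l$. Its deficit obeys
\[
w_l(1)=0,\qquad w_l(t+1)=\max\{w_l(t)+\tilde a_l(t)-I_l(t),0\}.
\]
Here $\tilde a_l(t)$ is either $p_la_l(t)$ or the number of heads in $a_l(t)$ fresh coin tosses of bias $p_l$. A policy \emph{supports} $\lambda$ if $\limsup_n\frac1n\sum_{t\le n}\E\|w(t)\|<\infty$.

\textit{Objective.} Let $\Lambda_\mu$ be the set of vectors supported by a policy $\mu$, and let $\Lambda$ be the union of these sets over causal policies. The efficiency ratio is $\gamma^\star_\mu=\sup\{\gamma:\gamma\Lambda\subseteq\Lambda_\mu\}$.

We also use a stronger benchmark. A \emph{non-causal scheduler} knows the whole trajectory of $z$ and sees all of $C(t)$ after slot $t$. Let $\LNC$ consist of the vectors $\lambda\ge0$ for which some such scheduler satisfies
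\begin{equation}\label{eq:rate}
\liminf_{n\to\infty}\frac1n\sum_{t\le n}\E I_l(t)\ge\lambda_l\quad\text{for all }l.
\end{equation}
Any policy supporting $\lambda$ satisfies \eqref{eq:rate}. Indeed, deficits grow by at most $A$ per slot, so $\sum_{t\le n}\E w_l(t)\ge(\E w_l(n))^2/(2A)$. Thus $\E w_l(n)=O(\sqrt n)$, while $w_l(n+1)\ge\sum_{t\le n}(\tilde a_l(t)-I_l(t))$. In particular, $\Lambda\subseteq\LNC$.

\begin{definition}
A policy \emph{guarantees} $\rho\in(0,1)^K$ if, for every traffic-fading chain, it supports $\gamma\rho\circ\lambda$ for all $\lambda\in\LNC$ and $\gamma\in(0,1)$. A scalar $\rho$ stands for the vector $\rho\one$.
\end{definition}
A policy that guarantees a scalar $\rho$ has $\gamma_\mu^\star\ge\rho$ for every chain.

A causal policy is \emph{deadline-oblivious} if it selects links using only its own randomness and the history of success probabilities, arrival counts, buffer lengths, deficits and transmission outcomes. Each selected link sends its earliest-deadline packet. MWS, Greedy Maximal Scheduling (GMS) and FAMIX-MS are in this class.

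\section{Scheduling Algorithms and Main Results}
Let $b_l(t)$ indicate that the buffer of link $l$ is nonempty after the arrivals of slot $t$, and put
\[
v_l(t)=w_l(t)q_l(t)b_l(t).
\]
Each of our policies is a \emph{mixing policy}. From $v(t)$ it computes a distribution on independent sets, with marginals $\phi(t)$, and it draws a set $X(t)$ using fresh randomness. Every nonempty link in $X(t)$ then attempts its earliest-deadline packet. We omit $t$ when discussing one slot.

\subsection{Randomized Scheduling in General Graphs}
The policy \LMIX\ (\emph{link-based mixing}) uses any distribution whose marginals maximize
\begin{equation}\label{eq:Phi}
\Phi(x)=\sum_l v_l\Big(x_l-\frac{x_l^2}{2}\Big)\qquad\text{over }x\in P.
\end{equation}
It needs neither a coloring nor the value of $\cf$.

\begin{theorem}\label{thm:main}
On every interference graph, \LMIX\ guarantees $\cf/(2\cf-1)$. In particular, for every traffic-fading chain,
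\[
\gamma^\star_{\LMIX}\ \ge\ \frac{\cf}{2\cf-1}\ \ge\ \frac{|\mathcal I|}{2|\mathcal I|-1}.
\]
\end{theorem}

\begin{remark}
The bound is $2/3$ on bipartite graphs, including all trees and grids, and at least $4/7$ on planar graphs by the four-color theorem. The second inequality is strict whenever some maximal independent set is covered by the others, because then $\cf\le|\mathcal I|-1$. On complete and complete multipartite graphs the two bounds coincide.
\end{remark}

\begin{remark}
FAMIX-MS chooses a schedule of weight $W_i$ with probability $\pi_i=\max\{1-c/W_i,0\}$, for a normalizing constant $c$. This maximizes $\sum_iW_i(\pi_i-\pi_i^2/2)$ over probability vectors. That objective is what \eqref{eq:Phi} would become if the schedules were pairwise disjoint.
\end{remark}

\subsection{Low-Complexity Variants and Conversion of Classical Algorithms}
For $\psi\in(0,1]$, a \emph{$\psi$-oracle} takes nonnegative link weights and returns an independent set with at least $\psi$ times the maximum weight. MWS is a $1$-oracle, and GMS is a $1/\beta$-oracle~\cite{tg21}.

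Given $\eta\in(0,1]$, the policy $\LMIX(\eta)$ runs the following Frank--Wolfe iteration~\cite{fw} in each slot. It starts from the empty schedule, so initially $\phi=0$.
\begin{enumerate}
\item Call the oracle with weights $v_l(1-\phi_l)$, obtaining $M$. Set
\[
W=\langle v,\phi\rangle,\qquad g=\langle v\circ(\one-\phi),\one_M-\phi\rangle .
\]
\item If $g\le\eta W$, stop and draw from the current distribution.
\item Otherwise mix in $M$ with probability $s=g/(g+W)$, so that $\phi$ becomes $(1-s)\phi+s\one_M$. Return to Step 1.
\end{enumerate}

\begin{theorem}\label{thm:oracle}
With any $\psi$-oracle, $\LMIX(\eta)$ makes at most $2+5\eta^{-2}\ln(2/\psi)$ calls per slot and guarantees
\[
\frac{\psi}{1+\psi-\psi/\cf+2\eta}.
\]
\end{theorem}
For $\eta<\psi/(2\cf)$, this exceeds the ratio $\psi/(1+\psi)$ that \cite{tg21} obtains from one call. On bipartite graphs, one exact call is enough for the full bound of Theorem~\ref{thm:main}.

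\begin{corollary}\label{cor:bip}
Let $G$ be bipartite. In each slot, draw $U$ uniformly from $(0,1)$. Put $U_l=U$ on one side of $G$ and $U_l=1-U$ on the other, and run MWS with weights $U_lv_l$. This policy guarantees $2/3$.
\end{corollary}
\begin{proof}
We use a threshold argument of the kind that relates separable convex optimization to parametric cuts~\cite{hochbaum}. For $x\in P$, the set $\{l:U_l>1-x_l\}$ is independent, since $U_l+U_j=1$ and $x_l+x_j\le1$ on every edge. Its expected scaled weight is $\sum_lv_l\int_{1-x_l}^1u\,du=\Phi(x)$.

Let the selected set $X$ have marginals $\phi$. Since $U_l$ is uniform, $\E[U_l\one(l\in X)]\le\int_{1-\phi_l}^1u\,du$. Therefore
\[
\Phi(\phi)\ge\E\sum_{l\in X}U_lv_l\ge\Phi(x).
\]
So this policy implements \LMIX, and Theorem~\ref{thm:main} applies with $\cf=2$.
\end{proof}

\subsection{Per-Link Guarantees}
One dense part of a network can make $\cf$ large. To protect the other links, we allow each link its own fraction. For $\rho\in(0,1)^K$, define
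\[
\Theta_\rho(y)_l=\frac{\rho_ly_l}{1-\rho_l+\rho_ly_l},\qquad
\mathcal R(G)=\{\rho\in(0,1)^K:\Theta_\rho(y)\in P\text{ for all }y\in P\}.
\]
For $\rho\in\mathcal R(G)$, the policy $\LMIX_\rho$ finds a maximizer $y^*$ of
\begin{equation}\label{eq:log}
\sum_lv_l(1-\rho_l)\ln(1-\rho_l+\rho_ly_l)\qquad\text{over }y\in P,
\end{equation}
and draws an independent set with marginals $\Theta_\rho(y^*)$.

\begin{theorem}\label{thm:link}
For every $\rho\in\mathcal R(G)$, the policy $\LMIX_\rho$ guarantees $\rho$.
\end{theorem}

\begin{theorem}\label{thm:region}
The region $\mathcal R(G)$ has the following properties.
\begin{enumerate}
\item[(i)] A constant vector $\rho\one$ lies in it if and only if $0<\rho\le\cf/(2\cf-1)$.
\item[(ii)] It contains the vector $\rho_l=(d_l+1)/(2d_l+1)$, where $d_l$ is the degree of link $l$.
\item[(iii)] If $G$ is perfect, it contains the vector $\rho_l=\omega_l/(2\omega_l-1)$, where $\omega_l$ is the size of the largest clique containing $l$.
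\item[(iv)] If $G$ is bipartite, it consists of the $\rho\in(0,1)^K$ with $\rho_l\rho_j\le4(1-\rho_l)(1-\rho_j)$ on every edge $lj$.
\end{enumerate}
\end{theorem}
For example, one side of a bipartite graph can be guaranteed $4/5$ while the other keeps $1/2$.

\subsection{Optimality on Blow-Ups}
The blow-up $G^{[N]}$ has $N$ copies of each link of $G$. Copies of $l$ and $j$ conflict exactly when $lj$ is an edge of $G$. We extend $\rho$ to $G^{[N]}$ by giving every copy of $l$ the value $\rho_l$. The \emph{projection} of a set of copies is the set of links of $G$ that it represents.

Projecting and lifting random independent sets shows that $y\in P(G^{[N]})$ exactly when $y\ge0$ and the vector of maxima of $y$ over the copies of each link is in $P(G)$. Thus blow-ups preserve $\cf$. Since $\Theta_\rho$ is increasing in each coordinate, every $\rho\in\mathcal R(G)$ extends to a member of $\mathcal R(G^{[N]})$. By Theorem~\ref{thm:link}, such a vector can be guaranteed on every blow-up. No other vector can.

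\begin{theorem}\label{thm:converse}
Let $\rho\in(0,1)^K\setminus\mathcal R(G)$. There are $N$, a number $\gamma\in(0,1)$, a rate vector $\lambda$, and two traffic-fading chains on $G^{[N]}$ with the following properties.
\begin{enumerate}
\item[(a)] Under the first chain, $\lambda\in\LNC$, but no causal policy supports any $\lambda'\ge\gamma\rho\circ\lambda$.
\item[(b)] Under the second chain, $\lambda\in\Lambda$, but no deadline-oblivious policy supports any $\lambda'\ge\gamma\rho\circ\lambda$.
\end{enumerate}
Both chains have $q_l(t)\in\{0,1\}$ and no hidden component. The policies may know the chain and use unlimited memory and computation.
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix any graph $G$.
\begin{enumerate}
\item[(i)] The largest efficiency ratio that deadline-oblivious policies can ensure on all blow-ups of $G$ and all chains is $\cf/(2\cf-1)$. This is also the largest scalar that causal policies can guarantee on all blow-ups of $G$.
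\item[(ii)] Let $\psi\in(0,1]$ be rational, and let $\psi/(1+\psi-\psi/\cf)<\rho<1$. Some blow-up of $G$ has a $\psi$-oracle for which (a) and (b) of Theorem~\ref{thm:converse} hold among policies whose schedules are subsets of outputs of that oracle.
\end{enumerate}
\end{corollary}

\begin{remark}
The blow-up in the converse is large, and a particular graph, such as a clique, may admit a better ratio. The converse also places no limit on the efficiency ratio relative to $\Lambda$ of policies that use deadlines to select links.
\end{remark}

\section{Analysis Techniques and Proofs}
We first reduce all of our guarantees to an inequality about a single slot.

\textit{Frame Construction.} For the analysis, divide time into frames of a fixed length $F$. The \emph{pattern} $J$ of a frame is its sequence of states. For weights $c\ge0$, let $V(c,J)$ be the largest expected $c$-weighted number of deliveries in the frame, over schedulers that know $J$, see $C(t)$ after each slot, and serve only packets arriving in the frame. This is a finite dynamic program, so a deterministic scheduler attains it. We write $\E_z$ for expectation when the frame starts in state $z$.

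\begin{lemma}\label{lem:frame}
For every state $z$, every $c\ge0$ and every $\lambda^*\in\LNC$,
\[
\E_zV(c,J)\ge F\langle c,\lambda^*\rangle-(d_{\max}+h)\|c\|,\qquad
\E_z\sum_{t=1}^Fa_l(t)\le F\bar a_l+Ah.
\]
\end{lemma}
\begin{proof}
Let $z^*$ maximize $\E_zV(c,J)$, and take a scheduler satisfying \eqref{eq:rate} for $\lambda^*$. In any frame, its deliveries of packets from earlier frames have weight at most $d_{\max}\|c\|$. Conditional on the trajectory of $z$ and on all events before the frame, its remaining deliveries are those of a randomized scheduler allowed in the definition of $V(c,J)$. Averaging over frames gives
\[
F\langle c,\lambda^*\rangle\le\E_{z^*}V(c,J)+d_{\max}\|c\|.
\]
Starting from $z$, let $H\ge0$ be the time taken to reach $z^*$, and let $J'$ be the pattern of length $F$ that starts then. For every trajectory,
\[
V(c,J)\ge V(c,J')-H\|c\|.
\]
If $H<F$, this follows by idling for $H$ slots and then following the optimal scheduler for $J'$, losing only its last $H$ slots. If $H\ge F$, the right side is nonpositive. The strong Markov property and $\E H\le h$ give the first claim.

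For the second claim, some starting state has at most $F\bar a_l$ expected arrivals to link $l$ in $F$ slots, because this is the stationary average. Waiting for that state adds at most $Ah$ expected arrivals.
\end{proof}

\textit{Gain Analysis.} Run a mixing policy and a reference scheduler through one frame with the same arrivals and channel outcomes. The policy may start with any buffers, while the reference serves only packets arriving in the frame. Let $Y(t)$ be the reference's schedule. Let $N_l$ and $N_l^*$ count the deliveries on link $l$ by the policy and by the reference. Throughout, $b_l(t)$ refers to the policy's buffer.

\begin{lemma}\label{lem:gain}
On every sample path and for every link $l$,
\[
N_l^*\le N_l+\sum_tC_l(t)\,b_l(t)\,\one\big(l\in Y(t)\setminus X(t)\big).
\]
\end{lemma}
\begin{proof}
Let $S$ be the set of slots of the frame in which the policy either delivers on $l$ or has an empty buffer at $l$. Each delivery of the reference outside $S$ is counted by the sum. Its deliveries in $S$ assign distinct packets to distinct slots of $S$, each within the packet's lifetime. It suffices to show that no such assignment has more than $N_l$ packets.

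Consider the policy's initial packets together with the arrivals in the frame. The policy's deliveries are exactly those made by the earliest-deadline rule when service is offered in the slots of $S$. This rule produces a maximum assignment~\cite{glover}, by the following exchange argument.

Let $s$ be the first slot of $S$. If no packet is available, no assignment uses $s$, and we delete it. Otherwise let $e$ be the rule's choice, and take a maximum assignment. If $e$ is unassigned, put it in slot $s$, displacing any occupant. If $e$ occupies a later slot $s'$, move it to $s$ and move the occupant of $s$, if any, to $s'$. This is feasible because that occupant expires no earlier than $e$. So some maximum assignment puts $e$ in $s$. Delete both and continue by induction.
\end{proof}

\textit{Lyapunov Argument.} Let $L(t)=\frac12\sum_lw_l(t)^2$, and consider a frame starting at $t_0$ with $u=w(t_0)$. Under any policy,
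\[
L(t+1)-L(t)\le\langle w(t),\tilde a(t)-I(t)\rangle+KA^2/2,\qquad |w_l(t)-u_l|\le A(t-t_0).
\]
Summing over the frame gives
\begin{equation}\label{eq:drift}
L(t_0+F)-L(t_0)\le\sum_t\langle u,\tilde a(t)-I(t)\rangle+KA^2F^2/2.
\end{equation}

\begin{proposition}\label{prop:stable}
Let $\rho\in(0,1)^K$. Suppose that a mixing policy satisfies, in every slot,
\begin{equation}\label{eq:balance}
\sum_lv_l\rho_l\,y_l(1-\phi_l)\le\sum_lv_l(1-\rho_l)\phi_l\qquad\text{for all }y\in P.
\end{equation}
Then it guarantees $\rho$. More precisely, let $\lambda^*\in\LNC$ and $\delta\in(0,1]$ satisfy $\lambda_l+\delta\le\rho_l\lambda_l^*$ for every $l$ with $\lambda_l>0$. Then, for the requirement $\lambda$,
\[
\limsup_{n\to\infty}\frac1n\sum_{t\le n}\E\|w(t)\|\le\frac{3KA^2F}{\delta},
\qquad\text{where } F=\Big\lceil\frac{2(d_{\max}+2Ah)}{\delta}\Big\rceil .
\]
\end{proposition}
\begin{proof}
Let $\E_0$ denote expectation given $z(t_0)$ and everything before slot $t_0$. As the reference, use a deterministic scheduler attaining $V(\rho\circ u,J)$.

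Condition further on $J$ and on everything before the policy's draw in slot $t$. Then $Y(t)$, $b(t)$, $w(t)$ and $\phi(t)$ are determined. The set $X(t)$ and the vector $C(t)$ are independent, with marginals $\phi(t)$ and $q(t)$. Hence $\E_0N_l=\E_0\sum_tq_l(t)b_l(t)\phi_l(t)$, and Lemma~\ref{lem:gain} gives
\[
\E_0\sum_lu_l(\rho_lN_l^*-N_l)\le
\E_0\sum_t\sum_lu_l\,q_l(t)b_l(t)\Big[\rho_l\one(l\in Y(t))(1-\phi_l(t))-(1-\rho_l)\phi_l(t)\Big].
\]
If $u_l$ is replaced by $w_l(t)$ on the right, each inner sum is nonpositive, by \eqref{eq:balance} with $y=\one_{Y(t)}$. The bracket lies in $[-1,1]$, so this replacement changes the total by at most $KAF^2/2$. Thus
\[
\E_0\sum_lu_lN_l\ge\E_0V(\rho\circ u,J)-KAF^2/2.
\]
Combining this with \eqref{eq:drift} and Lemma~\ref{lem:frame},
\begin{align*}
\E_0[L(t_0+F)-L(t_0)]
&\le-F\langle u,\rho\circ\lambda^*-\lambda\rangle+(d_{\max}+h+Ah)\|u\|+KA^2F^2\\
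&\le-\tfrac12\delta F\|u\|+KA^2F^2 .
\end{align*}
The last step uses the choice of $F$ and the fact that $u_l=0$ whenever $\lambda_l=0$.

Summing over frames bounds the average of $\E\|u\|$ by $2KA^2F/\delta$. Within a frame, $\|w(t)\|\le\|u\|+KAF$, which gives the stated bound. Finally, if $\lambda=\gamma\rho\circ\lambda^*$ with $\gamma<1$, then every link with $\lambda_l>0$ has positive slack, so a suitable $\delta$ exists.
\end{proof}

\subsection{Analysis of \LMIX: Proof of Theorem~\ref{thm:main}}
For $\phi\in P$, put
\[
W=\sum_lv_l\phi_l,\qquad B=\sum_lv_l\phi_l^2,\qquad R=\max_{y\in P}\sum_lv_ly_l(1-\phi_l).
\]
For a scalar $\rho$, condition \eqref{eq:balance} says that $R\le(1/\rho-1)W$. The fractional chromatic number enters through the next lemma.

\begin{lemma}\label{lem:chi}
Let $\psi\in(0,1]$ and $\eta\ge0$. If $\psi R\le(1+\eta)W-B$, then
\[
R\le\Big(\frac1\psi-\frac1{\cf}+\frac{2\eta}\psi\Big)W .
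\]
\end{lemma}
\begin{proof}
If $W=0$, the hypothesis gives $R=0$. Otherwise let $r=R/W$. Since $\one/\cf\in P$,
\[
\sum_lv_l=W+\sum_lv_l(1-\phi_l)\le W+\cf R.
\]
By Cauchy--Schwarz, $W^2\le B\sum_lv_l$, and so $B/W\ge1/(1+\cf r)$. With $r_0=1/\psi-1/\cf$, the hypothesis now yields
\[
\eta\ \ge\ \psi r+\frac1{1+\cf r}-1\ =\ \psi(r-r_0)\,\frac{\cf r}{1+\cf r}.
\]
If $r\le r_0$, we are done. If $r>r_0$, the last fraction is at least its value at $r_0$, which is $1-\psi/\cf\ge1/2$. Hence $r-r_0\le2\eta/\psi$.
\end{proof}

The gradient of $\Phi$ at $\phi$ is $v\circ(\one-\phi)$. At a maximizer of \eqref{eq:Phi}, first-order optimality therefore gives
\[
R\le\sum_lv_l(1-\phi_l)\phi_l=W-B.
\]
Lemma~\ref{lem:chi}, with $\psi=1$ and $\eta=0$, gives $R\le(1-1/\cf)W$. This is \eqref{eq:balance} for $\rho=\cf/(2\cf-1)$, and Proposition~\ref{prop:stable} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}: Conversion Result}
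When the iteration stops, the oracle's guarantee gives
\[
\psi R\le\sum_{l\in M}v_l(1-\phi_l)=g+W-B\le(1+\eta)W-B.
\]
Lemma~\ref{lem:chi} and Proposition~\ref{prop:stable} give the stated ratio. It remains to count the calls.

If $v=0$, the first call ends the iteration. Otherwise let $W^*=\max_{y\in P}\langle v,y\rangle>0$. The first update has $s=1$ and produces $\Phi(\phi)\ge\psi W^*/2$. At every later update,
\[
\sum_lv_l\big(\one(l\in M)-\phi_l\big)^2=g+W-\sum_{l\in M}v_l\phi_l\le g+W .
\]
Since $g>\eta W$ and $W\ge\Phi(\phi)$, the update increases $\Phi$ by at least
\[
sg-\frac{s^2}2(g+W)=\frac{g^2}{2(g+W)}\ge\frac{\eta^2W}{2(1+\eta)}\ge\frac{\eta^2}4\Phi(\phi).
\]
As $\Phi\le W^*$ on $P$, the number of later updates is at most
\[
\frac{\ln(2/\psi)}{\ln(1+\eta^2/4)}\le5\eta^{-2}\ln(2/\psi).
\]
Adding the first and last calls proves the theorem. \qed

\subsection{Proofs of Theorems~\ref{thm:link} and~\ref{thm:region}: Per-Link Guarantees}
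\begin{proof}[Proof of Theorem~\ref{thm:link}]
Let $\phi=\Theta_\rho(y^*)$. The $l$-th partial derivative of \eqref{eq:log} at $y^*$ is $v_l\rho_l(1-\phi_l)$. Also, $\rho_ly_l^*(1-\phi_l)=(1-\rho_l)\phi_l$. By first-order optimality, every $y\in P$ satisfies
\[
\sum_lv_l\rho_ly_l(1-\phi_l)\le\sum_lv_l\rho_ly^*_l(1-\phi_l)=\sum_lv_l(1-\rho_l)\phi_l .
\]
This is \eqref{eq:balance}, so Proposition~\ref{prop:stable} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
For $0<s<1$, let $f_s(y)=y/(1-s+y)$. If $\rho_l=1/(2-s_l)$, then $\Theta_\rho(y)_l=f_{s_l}(y_l)$. The function $f_s(y)$ is nondecreasing in $s$, and
\begin{equation}\label{eq:tangent}
s^2+(1-s)y-f_s(y)=\frac{(1-s)(y-s)^2}{1-s+y}\ge0 .
\end{equation}
Since $P$ is down-closed, to prove $\Theta_\rho(y)\in P$ it suffices to dominate $\Theta_\rho(y)$ by a point of $P$.

(i) For $s=1/\cf$ and $y\in P$, the vector $(1-s)y+s(s\one)$ lies in $P$. By \eqref{eq:tangent}, it dominates $\Theta_\rho(y)$ for $\rho=\cf/(2\cf-1)$, and hence for every smaller $\rho$. Conversely,
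\begin{equation}\label{eq:uniform}
\Theta_\rho(\one/\cf)=\frac{\rho}{\cf(1-\rho)+\rho}\,\one .
\end{equation}
This lies in $P$ only if the coefficient is at most $1/\cf$, that is, only if $\rho\le\cf/(2\cf-1)$.

(ii) Put $s_l=1/(d_l+1)\le1/2$. Given $y\in P$, draw three independent objects: an independent set $Y$ with marginals $y$, a uniform $\xi\in(0,1)$, and a uniformly random order of the links. Call $l$ \emph{free} if $\xi\le s_l$. We thin $Y$ and fill the gaps by the random-order rule behind the Caro--Wei bound (see~\cite{kp}).
\begin{itemize}
\item A link $l\in Y$ that is not free is \emph{kept} with probability $\min\{1,\xi/y_l\}$ if $\xi\le1/2$, using a fresh coin. It is always kept if $\xi>1/2$.
\item A free link \emph{joins} if no neighbor is kept and it precedes all its free neighbors in the order.
\end{itemize}
The kept and joining links form an independent set $X$.

Condition on a value $\xi\le s_l$, and let $k$ be the number of neighbors of $l$ that are not free. Each of them is kept with probability at most $\xi\le s_l$. The order is independent of the kept set, so $l$ joins with probability at least
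\[
\frac{1-ks_l}{d_l+1-k}=s_l .
\]
Writing $s=s_l$ and $y=y_l$, we obtain
\[
\Pr(l\in X)\ge m(y):=s^2+\int_s^{1/2}\min\{y,\xi\}\,d\xi+\frac y2 .
\]
It remains to check that $m(y)\ge f_s(y)$. For $y\le s$, we have $m(y)=s^2+(1-s)y$, and \eqref{eq:tangent} applies. For $s\le y\le1/2$, we have $m(y)=y-(y^2-s^2)/2$, and
\[
m(y)-f_s(y)=\frac{(y-s)^2(1-y-s)}{2(1-s+y)}\ge0 .
\]
For $y\ge1/2$, the slope of $m$ is $1/2$, while $f_s'(y)=(1-s)/(1-s+y)^2\le1/(4y)\le1/2$. So the inequality persists on $[1/2,1]$.

(iii) For a perfect graph, $P$ consists of the nonnegative vectors whose sum on every maximal clique is at most $1$~\cite{chvatal}. Take a maximal clique of size $k\ge2$, and put $s=1/k$. Its links have $1/\omega_l\le s$. By \eqref{eq:tangent}, the sum of $f_{1/\omega_l}(y_l)$ over the clique is at most $ks^2+(1-s)=1$.

(iv) Here $P$ is described by $x\ge0$ and $x_l+x_j\le1$ on edges. With $\kappa_l=\rho_l/(1-\rho_l)$, the inequality $\Theta_\rho(y)_l+\Theta_\rho(y)_j\le1$ is equivalent to $\kappa_l\kappa_jy_ly_j\le1$. On each edge, the maximum of $y_ly_j$ over $P$ is $1/4$.
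\end{proof}

\subsection{Proofs of Theorem~\ref{thm:converse} and Corollary~\ref{cor:tight}: The Converse}
We prove a more general statement, which also covers approximate oracles.

\begin{proposition}\label{prop:converse}
Let $\mathcal S$ be a nonempty family of independent sets of $G$ that is closed under taking subsets. Let $Q$ be the convex hull of its incidence vectors. Suppose $\rho\in(0,1)^K$ and $\Theta_\rho(y)\notin Q$ for some $y\in P$. Then the conclusions of Theorem~\ref{thm:converse} hold among policies whose schedules project into $\mathcal S$.
\end{proposition}
Theorem~\ref{thm:converse} is the case in which $\mathcal S$ contains all independent sets.

\begin{proof}
\textit{Step 1: Parameters.} The set $Q$ is closed, and $P$ is the closure of its interior. By continuity, we may assume $0<y_l<1$ for all $l$, and we may choose $\gamma\in(0,1)$ such that
\[
x^*:=\Theta_{\gamma^4\rho}(y)\notin Q .
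\]
Put $g_l=y_l+(1-y_l)x_l^*$. Direct substitution gives $x_l^*/g_l=\gamma^4\rho_l$. For $\theta\in(0,1)$, let $\varepsilon_l=1-\theta^{1/g_l}$. As $\theta\uparrow1$, we have $\varepsilon_l/(1-\theta)\to1/g_l$, so the left side of
\begin{equation}\label{eq:theta}
\frac1{1-y_l}\Big(1-\frac{y_l\varepsilon_l}{1-\theta}\Big)\le\gamma^3\rho_l
\end{equation}
tends to $x_l^*/g_l=\gamma^4\rho_l$. Fix $\theta$ such that \eqref{eq:theta} holds for all $l$. Then fix $D\ge2$ such that
\begin{equation}\label{eq:D}
1-(1-\varepsilon_ly_l)^D>\gamma\qquad\text{for all }l.
\end{equation}

\textit{Step 2: The two chains.} Let $N=2^D-1$. Index the copies of $l$ as $(l,\sigma)$, where $\sigma\in\{0,1\}^D\setminus\{0\}$. Time is divided into periods of $D$ slots, numbered $1,\dots,D$ within each period. Every copy receives one packet in slot $1$. For each period, draw fresh i.i.d.\ independent sets $Y_1,\dots,Y_D$ of $G$ with marginals $y$.
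\begin{itemize}
\item In the first chain, all deadlines equal $D$. Copy $(l,\sigma)$ has $q=1$ in slot $t$ if
\begin{equation}\label{eq:on}
\sigma_t=1,\quad\text{and}\quad\sigma_s=0\ \text{ for every }s<t\text{ with }l\in Y_s .
\end{equation}
Otherwise it has $q=0$.
\item In the second chain, copy $(l,\sigma)$ has $q=\sigma_t$ in slot $t$. Its deadline is the first $t$ with $\sigma_t=1$ and $l\in Y_t$, or $D$ if there is no such $t$.
\end{itemize}
In both cases, the packet of $(l,\sigma)$ is unexpired and its channel is ON in slot $t$ exactly when \eqref{eq:on} holds.

Both processes are Markov chains in the observed arrivals, deadlines and success probabilities. In the first, the ON copies of $l$ form a subcube of $\{0,1\}^D$. Its only coordinate fixed to $1$ is $t$, and its coordinates fixed to $0$ are the $s<t$ with $l\in Y_s$. So the observation is equivalent to $(t,Y_1,\dots,Y_{t-1})$. In the second, the success probabilities identify $t$, and the deadline vectors are i.i.d.\ across periods. Each chain is finite, and it is irreducible on the states that occur with positive probability.

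\textit{Step 3: The benchmark.} Consider the scheduler that activates in slot $t$ all nonempty copies of the links in $Y_t$. It delivers the packet of $(l,\sigma)$ exactly when some $t$ has $\sigma_t=1$ and $l\in Y_t$. Its rates are
\[
\lambda^*_{l,\sigma}=\frac{1-(1-y_l)^{\|\sigma\|}}D>0 .
\]
Neither chain depends on $Y_D$, so the scheduler may draw that set itself.

Set $\lambda=\gamma\lambda^*$. In the first chain, $Y_t$ for $t<D$ can be read from the state in slot $t+1$, so $\lambda\in\LNC$. In the second chain, for $t<D$, the copy of $l$ indexed by the $t$-th unit vector has deadline $t$ exactly when $l\in Y_t$. The scheduler is therefore causal. Its deliveries in a period are independent of the deficits $u$ at the start of that period. Applying \eqref{eq:drift} with $F=D$ bounds the expected drift by $-(1-\gamma)D\langle u,\lambda^*\rangle$ plus a constant. Summing over periods shows that it supports $\lambda$, so $\lambda\in\Lambda$.

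Give copy $(l,\sigma)$ the weight $\nu_l(\sigma)=\varepsilon_l^{\|\sigma\|}(1-\varepsilon_l)^{D-\|\sigma\|}$. By \eqref{eq:D},
\begin{equation}\label{eq:bench}
D\sum_\sigma\nu_l(\sigma)\lambda^*_{l,\sigma}=1-(1-\varepsilon_ly_l)^D>\gamma .
\end{equation}

\textit{Step 4: The deliveries of a policy.} Take a causal policy for the first chain, or a deadline-oblivious policy for the second. Choose one of the first $n$ periods uniformly at random. Let $X_t\in\mathcal S$ be the projection of the schedule in slot $t$ of that period. For $t>D$, put $X_t=\emptyset$ and draw further i.i.d.\ sets $Y_t$. Then
\begin{equation}\label{eq:indep}
Y_t\text{ is independent of }(X_1,\dots,X_t,Y_1,\dots,Y_{t-1}).
\end{equation}
For the first chain, this holds because the states through slot $t$ involve only $Y_1,\dots,Y_{t-1}$ and earlier periods. For the second, the policy learns about deadlines only through packets that have expired, and expirations before slot $t$ are determined by $Y_1,\dots,Y_{t-1}$.

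Define
\[
U_{l,t}=(1-\varepsilon_l)^{|\{s<t:\ l\in X_s\cup Y_s\}|},\qquad
S_l=\sum_{t\ge1}\varepsilon_l\,\E\big[U_{l,t}\one(l\in X_t)\big].
\]
If the packet of $(l,\sigma)$ is delivered, some slot $t\le D$ satisfies both \eqref{eq:on} and $l\in X_t$. At the first such slot, $\sigma_t=1$, and $\sigma_s=0$ for all $s<t$ with $l\in X_s\cup Y_s$. For a fixed realization and a fixed $t$, these $\sigma$ have total weight $\varepsilon_lU_{l,t}$. Hence $S_l$ is an upper bound on the expected $\nu_l$-weighted number of deliveries to copies of $l$ in the period.

\textit{Step 5: Some link receives too little.} Let $x_{l,t}=\Pr(l\in X_t)$, and put
\[
\bar x_l=(1-\theta)\sum_{t\ge1}\theta^{t-1}x_{l,t}.
\]
Then $\bar x\in Q$. Since $Q$ is down-closed and $x^*\notin Q$, some link $l$ has $\bar x_l<x_l^*$. Fix this link and drop its subscript.

By \eqref{eq:indep}, the exponent in $U_t$ has mean $(t-1)g+(1-y)\sum_{s<t}(x_s-x^*)$. Since $(1-\varepsilon)^g=\theta$, Jensen's inequality gives
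\[
\E U_t\ge\theta^{t-1}(1-\varepsilon)^{(1-y)\sum_{s<t}(x_s-x^*)} .
\]
Moreover,
\[
\sum_{t\ge1}(1-\theta)\theta^{t-1}\sum_{s<t}(x_s-x^*)=\frac{\theta}{1-\theta}(\bar x-x^*)\le0 .
\]
A second application of Jensen's inequality, with the probabilities $(1-\theta)\theta^{t-1}$, yields
\begin{equation}\label{eq:sumU}
\sum_{t\ge1}\E U_t\ge\frac1{1-\theta}.
\end{equation}
On the other hand, \eqref{eq:indep} gives
\[
\E[U_t-U_{t+1}]=\varepsilon\,\E\big[U_t\big(y+(1-y)\one(l\in X_t)\big)\big].
\]
In particular, $\E U_t\le(1-\varepsilon y)^{t-1}\to0$. Summing over $t$ gives
\[
1=\varepsilon y\sum_{t\ge1}\E U_t+(1-y)S .
\]
Together with \eqref{eq:sumU} and \eqref{eq:theta}, this shows that $S_l\le\gamma^3\rho_l$.

Thus, for every $n$, some link $l$ has expected weighted deliveries of at most $\gamma^3\rho_l$ per period, averaged over the first $n$ periods. Suppose the policy supported some $\lambda'\ge\gamma\rho\circ\lambda=\gamma^2\rho\circ\lambda^*$. By \eqref{eq:rate} and \eqref{eq:bench}, that average would exceed $\gamma^3\rho_l$ for every $l$ once $n$ is large. This is a contradiction.
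\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Part (i) follows from Theorems~\ref{thm:main}, \ref{thm:region}(i) and~\ref{thm:converse}, since blow-ups preserve $\cf$.

For (ii), write $\psi=a/b$ with positive integers $a\le b$. On $G^{[b]}$, let $\mathcal S$ consist of the independent sets containing at most $a$ copies of each link. If a random member of $\mathcal S$ has all marginals equal to $c$, its projection to $G$ contains each link with probability at least $bc/a$. Hence $c\le\psi/\cf$. By \eqref{eq:uniform}, $\Theta_\rho(\one/\cf)\notin Q$ whenever $\rho>\psi/(1+\psi-\psi/\cf)$.

Apply Proposition~\ref{prop:converse} to $G^{[b]}$ and $\mathcal S$. In the resulting graph $G^{[bN]}$, the copies of each link of $G$ fall into $b$ groups of size $N$. Let the oracle find a maximum-weight independent set and, for each link of $G$, retain only the part of that set in the $a$ groups contributing the most weight. This is a $\psi$-oracle, and every subset of each of its outputs projects into $\mathcal S$.
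\end{proof}

\section{Conclusion}
Balancing the service probabilities of links replaces the number of maximal independent sets in the efficiency bound of~\cite{tg21} by the fractional chromatic number. The same approach improves the conversion of approximate Max-Weight routines, at the cost of several calls per slot, and gives each link a guarantee that depends only on its degree. Over the blow-ups of any graph, the region $\mathcal R(G)$ is exact for deadline-oblivious policies, and for all causal policies measured against the non-causal benchmark. We leave open the best ratio on an individual graph, and whether these guarantees can be attained by a distributed algorithm.

\end{document}
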